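\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\journal{}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\begin{frontmatter}

\title{On the existence of memory-$m$ autocratic strategies in periodic games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An autocratic strategy, such as a zero-determinant (ZD) strategy, enforces a linear relation between long-run expected payoffs whatever the opponents do.
Nakamura and Ueda determined when a fair memory-one ZD strategy exists in the periodic prisoner's dilemma game, and left the case of longer memory open.
Here we treat every linear payoff relation in every undiscounted game with perfect monitoring in which $L$ finite stage games are played in a fixed cyclic order.
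We give a necessary and sufficient condition for the relation to be enforceable by a possibly randomized strategy that recalls only a bounded number of past rounds.
If the player has two actions, every enforceable relation can be enforced with memory $L$, and this bound is sharp for each $L\geq 2$.
In the periodic prisoner's dilemma game, equal payoffs can therefore always be enforced with memory two, and we determine the least memory, zero, one or two, for all payoff values.
With three actions the situation changes already in repeated games.
We exhibit games of a fixed size in which the least memory is finite but arbitrarily large, and a game in which an enforceable relation cannot be enforced with bounded recall.
\end{abstract}

\begin{keyword}
Zero-determinant strategies; Autocratic strategies; Stochastic games; Bounded recall; Prisoner's dilemma
\end{keyword}

\end{frontmatter}

\section{Introduction}
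\label{sec:introduction}
In a repeated game, a single player can sometimes impose a linear relation on the long-run payoffs of all players.
Press and Dyson discovered this with their zero-determinant (ZD) strategies \cite{PreDys2012}, and strategies with this ability are generally called autocratic \cite{McAHau2016}.
A ZD strategy looks back only one round, and the condition for its existence in repeated games is known \cite{Ued2022}.
Versions with longer memory have also been proposed \cite{Ued2021}.
Dimou and McAvoy \cite{DimMcA2025} characterized the relations that arbitrary strategies can enforce in repeated games, and showed that two-point reactive learning strategies suffice.
Such a strategy stores its own previous \emph{mixed} action, which in general depends on the entire past.
Their theorem therefore does not determine what can be enforced from the actions played in the last $m$ rounds.

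Payoff control has also been studied in stochastic games \cite{Sha1953,MMHet2025}.
For discounted games with deterministic transitions, Palasciano \cite{Pal2021} gave an existence condition based on pure extremal actions, and used longer memory to pass through states in which only one action is usable.
For undiscounted games with deterministic transitions, Ueda \cite{Ued2026} recently characterized the existence of \emph{pure} autocratic strategies with unrestricted memory.
He also constructed equally powerful strategies with finitely many internal states.

A basic test case is the periodic prisoner's dilemma game \cite{MMHet2025}, in which two players exchange roles every round.
Nakamura and Ueda \cite[Theorem 2]{NakUed2026} found the exact parameter region in which it has a fair memory-one ZD strategy, that is, one that equalizes the two payoffs.
They asked what happens with memory $m\geq 2$.
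The pure strategies of Ref.~\cite{Ued2026} are fair in a larger region, but they use the cumulative payoff difference, and they still fail on an open set of parameters.

In this paper, we study memory-$m$ strategies in all undiscounted periodic games, with any period $L$, any finite numbers of players and actions, and any linear payoff relation.
We allow randomization and impose no algebraic form on the strategy.
Our main result is a necessary and sufficient condition for a memory-$m$ autocratic strategy to exist for some $m$ (Theorem~\ref{thm:main}).
To our knowledge, it is new even for repeated games.
It implies that memory $L$ is as powerful as unrestricted memory for a player with two actions, and that in games which are symmetric on average, fairness is enforceable either with memory $L$ or with no finite memory (Theorem~\ref{thm:period}).
For the periodic prisoner's dilemma game, we show that a fair memory-two strategy always exists, and we find the least memory for every parameter value (Theorem~\ref{thm:PD}).
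We also extend the memory-one criterion of Ref.~\cite{NakUed2026} to periodic games in which the opponents can affect the controlled quantity in every state, and show that testing it is NP-complete when $L$ is part of the input (Theorem~\ref{thm:ZD}).
Finally, we show that the least memory is not bounded in terms of the size of the game (Theorem~\ref{thm:growth}).

Section~\ref{sec:model} defines the games, and Section~\ref{sec:preliminaries} collects general properties of autocratic strategies.
The theorems are given in Section~\ref{sec:results}, and Section~\ref{sec:conclusion} discusses their scope.

\section{Model}
\label{sec:model}
A \emph{periodic game} has finitely many players, finite action sets $A_k$, and states $\sigma_1,\dots,\sigma_L$.
The initial state has an arbitrary fixed distribution, and $\sigma_i$ is always followed by $\sigma_{i+1}$.
Indices of states are read modulo $L$.
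A repeated game is the case $L=1$.
In each round the players act simultaneously, knowing the present state and all past actions, and player $k$ receives $s_k(\bm{a},\sigma_i)$, where $\bm{a}$ is the action profile.
A \emph{strategy} assigns a mixed action to every history.

We fix a player $j$, and write $a\in A_j$ for her action and $b\in A_{-j}:=\prod_{k\neq j}A_k$ for the actions of the others.
She wishes to control a real function $B$ of the action profile and the state, typically $B=\sum_k\alpha_ks_k+\alpha_0$.
We assume that $B$ is not identically zero.
Its restriction to state $\sigma_i$ is a matrix $B_i(a,b)$, which we extend linearly to mixed actions.
We write $B^{(t)}$ for the realized value in round $t$, and put
\begin{align}
 \beta:=\sum_{i=1}^L\max_{a,b}|B_i(a,b)|>0 .
\end{align}

A two-player periodic game is \emph{symmetric on average} if $A_1=A_2$ and there is an involution $\pi$ of $\{1,\dots,L\}$ with $s_2(a,b,\sigma_i)=s_1(b,a,\sigma_{\pi(i)})$.
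Then $B=s_1-s_2$ satisfies
\begin{align}
 B_{\pi(i)}=-B_i^{\mathsf T}\quad(\forall i).
 \label{eq:antisym}
\end{align}
Conversely, every $B$ satisfying Eq.~(\ref{eq:antisym}) arises in this way, from $s_1=-s_2=B/2$.

The \emph{periodic prisoner's dilemma game} \cite{MMHet2025,NakUed2026} is the following example with $L=2$, $\pi(1)=2$ and actions $\{C,D\}$.
At the profiles $(C,C)$, $(C,D)$, $(D,C)$, $(D,D)$, player 1 receives $\bar R\pm\delta_R$, $\bar S\pm\delta_S$, $\bar T\pm\delta_T$, $\bar P\pm\delta_P$, with the upper sign in $\sigma_1$ and the lower sign in $\sigma_2$.
Here $\bar T>\bar R>\bar P>\bar S$ and $2\bar R>\bar T+\bar S$, and the $\delta$'s are arbitrary.
For $j=1$ and $B=s_1-s_2$, we have
\begin{align}
 B_1=M:=\begin{pmatrix}2\delta_R&D_1\\ D_2&2\delta_P\end{pmatrix},\qquad B_2=-M^{\mathsf T},
 \label{eq:PD}
\end{align}
where $D_1:=\bar S-\bar T+\delta_S+\delta_T$ is smaller than $D_2:=\bar T-\bar S+\delta_S+\delta_T$.

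\section{Preliminaries}
\label{sec:preliminaries}
A \emph{window} of length $m\geq0$ consists of the present state and the last $m$ action profiles.
We write $h\cdot(a,b)$ for the window that follows $h$ when $(a,b)$ is played.
A strategy of player $j$ has \emph{memory $m$} if, in all rounds $t>m$, her mixed action is a fixed function $x_h$ of the window $h$ of length $m$.
Throughout, memory means recall of past rounds in this sense, with no additional internal state.

\begin{definition}
\label{def:autocratic}
A strategy of player $j$ is \emph{autocratic} for $B$ if
\begin{align}
 \lim_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb{E}\left[B^{(t)}\right]=0
\end{align}
for all strategies of the other players.
In a two-player game with $B=s_1-s_2$, it is called \emph{fair}.
We denote by $m^*$ the least $m$ for which a memory-$m$ autocratic strategy exists, and set $m^*=\infty$ if there is no such $m$.
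\end{definition}

Every strategy constructed below keeps $\sum_{t\leq T}\mathbb{E}[B^{(t)}]$ bounded from every initial state.
Our results therefore also hold if this stronger property is required, as in Ref.~\cite{Ued2026}.

In a periodic game, the definition of ZD strategies takes the following form.

\begin{definition}[\cite{MMHet2025,NakUed2026}]
A memory-one strategy is a \emph{ZD strategy} for $B$ if there are numbers $c_i(a)$ such that
\begin{align}
 \sum_{a'}c_{i+1}(a')\,x_{(\sigma_{i+1},a,b)}(a')-c_i(a)=B_i(a,b)\quad(\forall i,a,b).
 \label{eq:ZD}
\end{align}
\end{definition}

The expectations of the left-hand side telescope over time, so a ZD strategy is autocratic.

We identify a sign $\mu\in\{+,-\}$ with $\pm1$.
For two sequences $x^\pm=(x^\pm_1,\dots,x^\pm_L)$ of mixed actions of player $j$, and for $\bm b=(b_1,\dots,b_L)\in A_{-j}^L$, let
\begin{align}
 g^\pm(\bm b):=\pm\sum_{i=1}^LB_i(x_i^\pm,b_i).
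\end{align}

\begin{definition}
The pair $(x^+,x^-)$ is \emph{admissible} if $g^+(\bm b)\geq0$ and $g^-(\bm b)\geq0$ for all $\bm b$.
\end{definition}

Let $v_i^+:=\max_x\min_bB_i(x,b)$ and $v_i^-:=\min_x\max_bB_i(x,b)$, where $x$ ranges over mixed actions.
We call the optimizers \emph{maximin} and \emph{minimax} actions, respectively.
An admissible pair exists if and only if
\begin{align}
 \sum_iv_i^-\leq0\leq\sum_iv_i^+ .
 \label{eq:values}
\end{align}

A \emph{cycle} is a block of $L$ consecutive rounds starting in $\sigma_1$.
Let $G_n$ be the sum of $B^{(t)}$ over the $n$-th cycle.
If player $j$ follows $x^\mu$ during this cycle and $\bm b$ lists the actions of the others in it, then, conditionally on the past,
\begin{align}
 \mathbb{E}[G_n]=\mu\,\mathbb{E}[g^\mu(\bm b)].
 \label{eq:cycle}
\end{align}
This holds even if the others react within the cycle, because in each round her action is conditionally independent of their simultaneous actions.
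In our constructions, play is arbitrary before the first cycle and at windows that never occur.

The next proposition is our benchmark.
It adapts the two-point strategies of Ref.~\cite{DimMcA2025} and the two-mode strategies of Ref.~\cite{Ued2026}, where the pure-action analogue of Eq.~(\ref{eq:values}) appears.

\begin{proposition}
\label{prop:unrestricted}
An autocratic strategy with unrestricted memory exists if and only if an admissible pair exists.
If an admissible pair has $\supp x_i^+\cap\supp x_i^-=\emptyset$ for some $i$, then $m^*\leq L$.
\end{proposition}

\begin{proof}
Given a strategy of player $j$, the others can answer each prescribed mixed action $x$ with a profile minimizing $B_i(x,b)$.
The long-run average is then at most $\sum_iv_i^+/L$.
By maximizing instead, they make it at least $\sum_iv_i^-/L$.
Hence Eq.~(\ref{eq:values}) is necessary.

Conversely, take an admissible pair.
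Player $j$ keeps a sign $\mu_n$, follows $x^{\mu_n}$ in cycle $n$, and then reverses the sign with probability $g^{\mu_n}(\bm b)/\beta\in[0,1]$.
By Eq.~(\ref{eq:cycle}), $\mathbb{E}[\mu_{n+1}-\mu_n]=-2\mathbb{E}[G_n]/\beta$, so the partial sums of $\mathbb{E}[G_n]$ are bounded.
By Kuhn's theorem, conditioning on the observed history turns this rule into a strategy with the same distribution of play.

If the supports are disjoint in some state, relabel the states cyclically so that this state is $\sigma_1$.
Then $\mu_n$ can be read from her first action in cycle $n$, and the rule uses only the last $L$ rounds.
\end{proof}

Now fix a memory-$m$ strategy.
A nonempty set $H$ of windows is \emph{closed} if $h\cdot(a,b)\in H$ whenever $h\in H$, $a\in\supp x_h$ and $b\in A_{-j}$.
The set $H_i$ of its windows with state $\sigma_i$ is then nonempty for every $i$.
A \emph{potential} is a triple $(H,\kappa,\phi)$, with $H$ closed, $\kappa\in\mathbb{R}$ and $\phi:H\to\mathbb{R}$, such that
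\begin{align}
 \phi(h)+\kappa=B_i(x_h,b)+\sum_ax_h(a)\,\phi(h\cdot(a,b))
 \label{eq:potential}
\end{align}
for all $i$, $h\in H_i$ and $b$.
Sums over $a$ of this kind are restricted to $\supp x_h$.
The following lemma is a converse to the telescoping argument behind Akin's lemma \cite{Aki2016}.
A related converse for discounted reactive learning strategies is given in Ref.~\cite{DimMcA2025}.

\begin{lemma}
\label{lem:potential}
A memory-$m$ autocratic strategy has a potential with $\kappa\geq0$ and a potential with $\kappa\leq0$.
\end{lemma}

\begin{proof}
Let the others play uniformly at random.
From round $m+1$ on, the windows form a finite Markov chain, whose recurrent classes are closed in the above sense.
Let $p_H$ be the probability of entering the class $H$, and let $\kappa_H$ be the stationary mean of $B$ in it.
Since the strategy is autocratic, $\sum_Hp_H\kappa_H=0$.
It therefore suffices to find a potential $(H,\kappa_H,\phi)$ for each class with $p_H>0$.

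The chain is irreducible on $H$, so its Poisson equation has a solution.
That is, there is a function $\phi$ for which Eq.~(\ref{eq:potential}), with $\kappa=\kappa_H$, holds after averaging uniformly over $b$.
Let $e(h,b)$ be the right-hand side of Eq.~(\ref{eq:potential}) minus the left-hand side.

Fix $h_0\in H$ and $b_0$, and let the others play $b_0$ at $h_0$ and uniformly elsewhere.
This changes neither the entrance probabilities nor the play in the other classes.
The window $h_0$ is still reachable from every window of $H$, since a shortest path to $h_0$ uses no transition out of $h_0$.
Hence the new chain on $H$ has a unique stationary distribution $\nu$, and $\nu(h_0)>0$.
Averaging the definition of $e$ with respect to $\nu$ and the new play shows that the mean of $B$ in $H$ is now $\kappa_H+\nu(h_0)e(h_0,b_0)$.
The overall long-run average is thus $p_H\nu(h_0)e(h_0,b_0)$.
It must vanish, so $e(h_0,b_0)=0$.
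\end{proof}

For a potential, let $\phi_i^+$ and $\phi_i^-$ be the maximum and the minimum of $\phi$ on $H_i$, and let $H_i^+$ and $H_i^-$ be the sets where they are attained.

\begin{lemma}
\label{lem:extreme}
For each sign $\mu$, each $h\in H_i^\mu$ and each $b$,
\begin{align}
 \mu B_i(x_h,b)\geq\mu\left(\phi_i^\mu-\phi_{i+1}^\mu+\kappa\right).
 \label{eq:extreme}
\end{align}
Equality holds if and only if $h\cdot(a,b)\in H_{i+1}^\mu$ for all $a\in\supp x_h$.
\end{lemma}

\begin{proof}
By Eq.~(\ref{eq:potential}), the left-hand side minus the right-hand side equals
$\sum_ax_h(a)\,\mu\left[\phi_{i+1}^\mu-\phi(h\cdot(a,b))\right]$, and every term is nonnegative.
\end{proof}

Finally, for a pair $(x^+,x^-)$ we put $\omega_i:=\min_b\left[B_i(x_i^+,b)-B_i(x_i^-,b)\right]$, so that
\begin{align}
 \sum_i\omega_i=\min_{\bm b}\left[g^+(\bm b)+g^-(\bm b)\right].
 \label{eq:omega}
\end{align}

\begin{lemma}
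\label{lem:stretch}
Suppose that $x_i^+\neq x_i^-$ and $\omega_i\geq0$.
Then $x_i^+$ and $x_i^-$ can be replaced, without decreasing any value of $g^+$ or $g^-$, by two mixed actions each of which uses an action that the other does not use.
\end{lemma}

\begin{proof}
Let $w=x_i^+-x_i^-$.
Move $x_i^+$ in the direction $w$, and $x_i^-$ in the direction $-w$, as far as the simplex allows.
Since $\omega_i\geq0$, neither $g^+$ nor $g^-$ decreases.
The new $x_i^+$ vanishes at some action with $w(a)<0$, and the new $x_i^-$ is positive there.
The same argument applies with the signs exchanged.
\end{proof}

\section{Results}
\label{sec:results}

\subsection{A necessary and sufficient condition for the existence of memory-$m$ autocratic strategies}

\begin{theorem}
\label{thm:main}
In a periodic game, $m^*<\infty$ if and only if some admissible pair $(x^+,x^-)$ satisfies at least one of the following conditions.
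\begin{enumerate}
 \item[(a)] $x^+=x^-$.
 \item[(b)] $\supp x_i^+\cap\supp x_i^-=\emptyset$ for some $i$.
 \item[(c)] There is no $\bm b$ with $g^+(\bm b)=g^-(\bm b)=0$.
\end{enumerate}
Moreover, an admissible pair satisfying (a) exists if and only if $m^*=0$, and one satisfying (b) gives $m^*\leq L$.
\end{theorem}

We first outline the proof.
For necessity, we follow a window of maximal potential and a window of minimal potential.
If (b) and (c) fail, both can be continued by the same play while staying extreme, so that they coincide after $m$ rounds.
For sufficiency, the main case is (c), where the actions of player $j$ may fail to reveal her sign for arbitrarily long.
We let her carry a debt which grows geometrically during such stretches, and settle a large debt in a recognizable block of cycles.
Marking phases of play by recognizable action sequences is a familiar device in folk theorems with bounded recall \cite{BCS2016}.
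Here the cost of the marks must be compensated exactly.
We isolate the construction as a lemma.

\begin{lemma}
\label{lem:construction}
Let an admissible pair satisfy (c).
Suppose that there are actions $a^+,a^-$ with $\rho_\mu:=x_1^\mu(a^\mu)\in(0,1)$ and $x_1^{-\mu}(a^\mu)=0$ for both signs $\mu$.
Let $\gamma$ be the least positive value taken by $g^+$ or $g^-$, and let $k$ be a positive integer with $(1-\rho_\mu)^k\leq\gamma/(4\beta)$ for both signs.
Then $m^*\leq(k+7)L$.
\end{lemma}

\begin{proof}
Put $K:=\beta+4\beta/(1-\max\{\rho_+,\rho_-\})$.
We call the first action of player $j$ in a cycle the \emph{letter} of that cycle.

\emph{Step 1: the strategy.}
Each cycle is either \emph{regular} or part of a \emph{reset}.
A regular cycle has a sign $\mu$ and a debt $d\in[0,4\beta)$.
The first cycle is regular with $(\mu,d)=(+,0)$.
In a regular cycle, player $j$ follows $x^\mu$ and then computes
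\begin{align}
 d':=\begin{cases}
  g^\mu(\bm b)&\text{if the letter is }a^\mu,\\
  g^\mu(\bm b)+d/(1-\rho_\mu)&\text{otherwise.}
 \end{cases}
 \label{eq:debt}
\end{align}
If $d'<4\beta$, the next cycle is regular with sign $\mu$ and debt $d'$.
Otherwise $4\beta\leq d'\leq K$, and a reset starts with $z:=\mu(K-d')$.
Note that $|z|\leq K-4\beta$.

A reset consists of three cycles.
She plays $a^+$ throughout the first and $a^-$ throughout the second.
Let $z'$ be $z$ minus the realized sum of $B$ over these two cycles, so that $|z'|\leq K-2\beta$.
She then draws a sign $\mu'$ with mean $z'/(K-2\beta)$ and plays $a^{\mu'}$ throughout the third cycle.
If $G$ is the realized sum of $B$ over the third cycle, the next cycle is regular with sign $\mu'$ and debt $2\beta+\mu'G\in[\beta,3\beta]$.

Since $\gamma\leq\beta$, induction shows that every debt is either zero or at least $\gamma$.

\emph{Step 2: the strategy is autocratic.}
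Define $Z_n:=\mu(K-d)$ if cycle $n$ is regular.
If cycle $n$ belongs to a reset, let $Z_n$ be $z$ minus the realized sum of $B$ over the earlier cycles of that reset.
We claim that, conditionally on the history before cycle $n$,
\begin{align}
 \mathbb{E}[Z_{n+1}+G_n]=Z_n .
 \label{eq:martingale}
\end{align}
In a regular cycle, $Z_{n+1}=\mu(K-d')$, and Eqs.~(\ref{eq:cycle}) and (\ref{eq:debt}) give $\mathbb{E}[d']=d+\mu\mathbb{E}[G_n]$, as required.
In the first two cycles of a reset, $Z_{n+1}+G_n=Z_n$.
In the third, $Z_{n+1}+G_n=\mu'(K-2\beta)$, whose mean is $z'=Z_n$.
This proves Eq.~(\ref{eq:martingale}).
Since $|Z_n|\leq K$, the partial sums of $\mathbb{E}[G_n]$ are bounded by $2K$ in absolute value.

\emph{Step 3: resets can be recognized.}
Two consecutive cycles have the letters $a^+,a^-$, in this order, if and only if they are the first two cycles of a reset.
Indeed, the first cycle of a reset has the letter $a^+$, so it cannot be the later of the two.
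The second cycle of a reset has the letter $a^-$, so it cannot be the earlier one.
The remaining possibilities are two regular cycles, or the third cycle of a reset followed by a regular cycle.
In either case the two cycles have a common sign $\mu$, and neither has the letter $a^{-\mu}$.

\emph{Step 4: the memory is bounded.}
Define the \emph{status} of cycle $n$ to be $(\mu,d)$ if the cycle is regular, and its position in the reset together with $Z_n$ otherwise.
The status of a cycle and the actions played in it determine the next status.
We show that the actions in any $k+6$ consecutive cycles, numbered $1,\dots,k+6$, determine the status of cycle $k+7$.
It suffices to recover the status of one of the cycles $1,\dots,k+7$.

Suppose that the letters $a^+,a^-$ occur in cycles $n,n+1$ with $1\leq n\leq k+4$.
Then cycle $n+2$ ends a reset, and its actions determine the status of cycle $n+3$.

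Suppose that there is no such $n$.
Then no reset starts in cycles $1,\dots,k+4$, so cycles $3,\dots,k+4$ are regular with a common sign $\mu$.
If one of them has its letter in $\{a^+,a^-\}$, that letter is $a^\mu$.
It reveals $\mu$, and Eq.~(\ref{eq:debt}) gives $d'=g^\mu(\bm b)$, so the next status is known.

Otherwise, Eq.~(\ref{eq:debt}) shows that the debts of cycles $4$ and $k+4$ satisfy
\begin{align}
 d_4\leq(1-\rho_\mu)^kd_{k+4}<(1-\rho_\mu)^k\,4\beta\leq\gamma .
\end{align}
Hence $d_4=0$, and so $g^\mu(\bm b)=0$ for the actions $\bm b$ of the others in cycle $3$.
By (c), only one sign has this property.
Thus the status $(\mu,0)$ of cycle $4$ is known.

The mixed action in any round is determined by the state, the status of the current cycle, and its letter if that has already been played.
The last $(k+7)L$ rounds contain the elapsed part of the current cycle and the $k+6$ cycles before it.
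Therefore the strategy has memory $(k+7)L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Sufficiency.}
Under (a), $g^+=-g^-$, so both functions vanish identically.
By Eq.~(\ref{eq:cycle}), always following $x^+$ is autocratic, and $m^*=0$.
Conversely, let $x=(x_1,\dots,x_L)$ be a memory-zero autocratic strategy.
Letting the others repeat a fixed $\bm b$ gives $\sum_iB_i(x_i,b_i)=0$, so $(x,x)$ is admissible.

Under (b), Proposition~\ref{prop:unrestricted} gives $m^*\leq L$.

Under (c), Eq.~(\ref{eq:omega}) shows that some $\omega_i$ is positive, and we may assume that $i=1$.
In particular, $x_1^+\neq x_1^-$.
The replacement in Lemma~\ref{lem:stretch} preserves admissibility and (c), and yields actions $a^\pm$ with $x_1^\mu(a^\mu)>0=x_1^{-\mu}(a^\mu)$.
If $x_1^\mu(a^\mu)=1$ for some $\mu$, then (b) holds.
Otherwise Lemma~\ref{lem:construction} applies.

\emph{Necessity.}
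Take a memory-$m$ autocratic strategy.
Suppose first that it has no potential with $\kappa=0$.
By Lemma~\ref{lem:potential}, it has one with $\kappa>0$ and one with $\kappa<0$.
Let $x_i^+$ be the mixed action at a window in the set $H_i^+$ of the former, and let $x_i^-$ be the mixed action at a window in the set $H_i^-$ of the latter.
Summing Eq.~(\ref{eq:extreme}) over $i$ shows that $g^+$ and $g^-$ are positive everywhere, so (c) holds.

Now take a potential with $\kappa=0$, and assume that no admissible pair satisfies (b) or (c).
Summing Eq.~(\ref{eq:extreme}) over $i$ shows that a pair is admissible whenever each $x_i^\mu$ lies in the convex hull of $\{x_h:h\in H_i^\mu\}$.
Since (b) fails for all these pairs,
\begin{align}
 \supp x_h\cap\supp x_{h'}\neq\emptyset\quad\left(\forall i,\ \forall h\in H_i^+,\ \forall h'\in H_i^-\right).
 \label{eq:overlap}
\end{align}
Let $x_i^\mu$ be the uniform average of $x_h$ over $h\in H_i^\mu$.
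Since (c) fails for this pair, there is $\bm b^*$ with $g^+(\bm b^*)=g^-(\bm b^*)=0$.
The number $g^\mu(\bm b^*)$ is a combination, with positive weights, of the slacks in Eq.~(\ref{eq:extreme}) at $b=b_i^*$, taken over all $i$ and all $h\in H_i^\mu$.
Hence all these slacks vanish.

Given $h\in H_i^+$ and $h'\in H_i^-$, choose $a$ in the intersection (\ref{eq:overlap}).
The equality case of Lemma~\ref{lem:extreme} gives
\begin{align}
 h\cdot(a,b_i^*)\in H_{i+1}^+,\qquad h'\cdot(a,b_i^*)\in H_{i+1}^- .
\end{align}
After $m$ such steps the two windows are identical.
Starting in state $\sigma_{i-m}$, we obtain $H_i^+\cap H_i^-\neq\emptyset$ for every $i$.
Thus $\phi$ is constant on each $H_i$, and $H_i^+=H_i^-=H_i$.
The two averages $x_i^+$ and $x_i^-$ then coincide, which is (a).
\end{proof}

The three conditions have a simple interpretation.
Player $j$ needs to know whether she is currently pushing $B$ up or down.
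Under (a) the two behaviors are the same, under (b) her own actions distinguish them, and under (c) the actions of the others help to distinguish them.

\subsection{Games in which one period of memory is enough}

\begin{theorem}
\label{thm:period}
\begin{enumerate}
 \item[(i)] If $|A_j|=2$ and an autocratic strategy exists, that is, if Eq.~(\ref{eq:values}) holds, then $m^*\leq L$.
 \item[(ii)] If the game is symmetric on average and $B=s_1-s_2$, then a fair strategy with unrestricted memory exists.
 Moreover, $m^*<\infty$ if and only if some admissible pair satisfies (a) or (b).
 In particular, either $m^*\leq L$ or $m^*=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take an admissible pair.
If it satisfies (a), then $m^*=0$.
Otherwise, note that $\sum_i\omega_i\geq0$ by Eq.~(\ref{eq:omega}), and that $\omega_i=0$ whenever $x_i^+=x_i^-$.
Hence some state has $x_i^+\neq x_i^-$ and $\omega_i\geq0$.
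With two actions, Lemma~\ref{lem:stretch} produces two different pure actions in this state, so (b) holds.

(ii) The minimax theorem and Eq.~(\ref{eq:antisym}) give $v^\pm_{\pi(i)}=-v_i^\pm$.
Both sums in Eq.~(\ref{eq:values}) are therefore zero, and Proposition~\ref{prop:unrestricted} applies.

It remains to show that an admissible pair violating (b) also violates (c).
Choose $a_i\in\supp x_i^+\cap\supp x_i^-$ for each $i$.
Fix a sign $\mu$, and draw the $b_i$ independently, with $b_i$ distributed as $x^\mu_{\pi(i)}$.
By Eq.~(\ref{eq:antisym}),
\begin{align}
 \mathbb{E}[g^\mu(\bm b)]=\mu\sum_iB_i\left(x_i^\mu,x^\mu_{\pi(i)}\right)=0 .
\end{align}
Since $g^\mu\geq0$, it vanishes at every $\bm b$ of positive probability.
Hence both $g^+$ and $g^-$ vanish at $(a_{\pi(1)},\dots,a_{\pi(L)})$.
\end{proof}

The alternative $m^*=\infty$ in (ii) occurs with $L=2$ and three actions, as shown in \ref{app:three}.
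The next proposition shows that the bound $L$ is attained in (i) for every $L\geq2$.
It is also attained in (ii) for every even $L$, because the example then satisfies Eq.~(\ref{eq:antisym}) with $\pi(i)=L+1-i$.

\begin{proposition}
\label{prop:sharp}
Let $L\geq2$, and let $M$ be a $2\times2$ matrix with $M_{CD}<M_{CC}<M_{DC}<M_{DD}$.
If
\begin{align}
 B_1=M,\qquad B_L=-M^{\mathsf T},\qquad B_i=(-1)^i\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\quad(1<i<L),
\end{align}
then $m^*=L$.
\end{proposition}

\begin{proof}
All maximin and minimax actions are unique.
In $\sigma_1$ they are $D$ and $C$, respectively, with $v_1^+=M_{DC}$ and $v_1^-=M_{CC}$.
In $\sigma_L$ both are $C$, with $v_L^+=-M_{DC}$ and $v_L^-=-M_{CC}$.
In the other states both are uniform, with $v_i^\pm=0$.
Thus $\sum_iv_i^\pm=0$, and Theorem~\ref{thm:period}(i) gives $m^*\leq L$.

Suppose that a memory-$(L-1)$ autocratic strategy exists, and take a potential.
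Lemma~\ref{lem:extreme} gives $\mu v_i^\mu\geq\mu(\phi_i^\mu-\phi_{i+1}^\mu+\kappa)$.
Summing over $i$ for both signs yields $\kappa=0$, and then $\phi_i^\mu-\phi_{i+1}^\mu=v_i^\mu$ for every $i$.
Consequently, $x_h$ is the maximin action on $H_i^+$ and the minimax action on $H_i^-$.

Take one window in $H_2^+$ and one in $H_2^-$, and append $(C,C)$ to both $L-2$ times.
By the equality case of Lemma~\ref{lem:extreme}, we obtain windows $h^\pm\in H_L^\pm$.
Both prescribe $C$, and $h^+\cdot(C,C)=h^-\cdot(C,C)$ because windows have length $L-1$.
Equation~(\ref{eq:potential}) now gives $\phi_L^+=\phi_L^-$.
Since $\phi_2^\mu=\phi_L^\mu$, the function $\phi$ is constant on $H_2$.
At a window in $H_1^+$ the player chooses $D$, so Eq.~(\ref{eq:potential}) gives $M_{DC}=M_{DD}$, a contradiction.
\end{proof}

\subsection{The least memory of fair strategies in the periodic prisoner's dilemma game}
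For the game (\ref{eq:PD}), we introduce the intervals
\begin{align}
 I:=\left[2\min\{\delta_R,\delta_P\},\,2\max\{\delta_R,\delta_P\}\right],\qquad J:=[D_1,D_2].
\end{align}
We call them \emph{nested} if $I\subseteq J$ or $J\subseteq I$, and \emph{separated} if $\min I\geq D_2$ or $\max I\leq D_1$.
Theorem 2 of Ref.~\cite{NakUed2026} states that a fair ZD strategy exists if and only if the intervals are nested.

\begin{theorem}
\label{thm:PD}
The periodic prisoner's dilemma game always has a fair memory-two strategy.
More precisely,
\begin{align}
 m^*=\begin{cases}
  0&\text{if $I$ and $J$ are separated,}\\
  1&\text{if they are nested and not separated,}\\
  2&\text{otherwise.}
 \end{cases}
\end{align}
\end{theorem}

\begin{proof}
Write $r=2\delta_R$ and $p=2\delta_P$.
An admissible pair satisfying (a) requires mixed actions $x_1,x_2$ for which the vectors $x_1^{\mathsf T}M$ and $Mx_2$ are constant.
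This is also sufficient, since both constants then equal $x_1^{\mathsf T}Mx_2$.
Such $x_1$ and $x_2$ exist if and only if
\begin{align}
 (r-D_1)(p-D_2)\geq0\quad\text{and}\quad(r-D_2)(p-D_1)\geq0 .
\end{align}
This condition is symmetric in $r$ and $p$, so let $r\leq p$.
If $r\geq D_2$ or $p\leq D_1$, both inequalities hold, and otherwise the second one fails.
Thus $m^*=0$ exactly when the intervals are separated.
If they are nested, the cited theorem gives $m^*\leq1$.

In the remaining case, either $\min I<D_1<\max I<D_2$ or $D_1<\min I<D_2<\max I$.
The four entries of $M$ are then distinct, and in increasing order they alternate between the two diagonals.
Exchanging the rows or the columns of $M$ only renames actions state by state, so it preserves $m^*$.
Transposing $M$ also preserves $m^*$, because it amounts to replacing $B$ by $-B$ and exchanging the states.
By the former operations we move the largest entry to $(D,D)$, which puts the second smallest at $(C,C)$.
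By transposing if necessary, we move the smallest entry to $(C,D)$.
Proposition~\ref{prop:sharp} with $L=2$ then gives $m^*=2$.
\end{proof}

The memory-two strategy is explicit.
For example, let $D_1<2\delta_R<D_2<2\delta_P$.
Player 1 always cooperates in $\sigma_2$, and in a round $t$ with state $\sigma_1$ she defects with probability
\begin{align}
 \mathbf{1}\left[a^{(t-2)}=D\right]-\frac{B^{(t-2)}+B^{(t-1)}}{2\delta_P-D_1},
 \label{eq:memory_two}
\end{align}
where $a^{(t-2)}$ is her own action two rounds earlier.
The numerator lies in $[0,2\delta_P-2\delta_R]$ after $D$ and in $[D_1-D_2,0]$ after $C$, so this is a probability.
The rule is an identity of the form (\ref{eq:ZD}) with a lag of two rounds, and it telescopes in the same way.

Pure fair strategies do not exist when $I\cap J=\emptyset$, whatever their memory \cite{Ued2026}.
Theorem~\ref{thm:PD} shows that randomization removes the need for memory in this region.
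In the third case of the theorem, on the other hand, every memory-one strategy fails, whether or not it is a ZD strategy.

\subsection{Relation to memory-one ZD strategies}
Ueda \cite{Ued2026} observed that a ZD strategy uses its own previous action as its internal state, and so needs different actions for its two modes.
Combined with the extremal-coefficient argument of Refs.~\cite{Ued2022,NakUed2026}, this leads to an exact criterion.

\begin{theorem}
\label{thm:ZD}
Suppose that every matrix $B_i$ has a nonconstant row.
A ZD strategy for $B$ exists if and only if there is an admissible pair consisting of pure actions $a_i^\pm$ with $a_i^+\neq a_i^-$ for every $i$.
For such games with integer entries written in binary and $L$ part of the input, deciding existence is NP-complete, even when all matrices are $2\times2$.
\end{theorem}

\begin{proof}
Given coefficients $c_i(a)$, put $l_i=\min_ac_i(a)$ and $u_i=\max_ac_i(a)$.
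Mixed actions satisfying Eq.~(\ref{eq:ZD}) exist if and only if
\begin{align}
 l_{i+1}\leq c_i(a)+B_i(a,b)\leq u_{i+1}\quad(\forall i,a,b).
 \label{eq:band}
\end{align}
Suppose that this holds.
A nonconstant row of $B_i$ forces $l_{i+1}<u_{i+1}$.
Hence, for every $i$, a minimizer $a_i^+$ and a maximizer $a_i^-$ of $c_i$ are different.
They satisfy $B_i(a_i^+,b)\geq l_{i+1}-l_i$ and $B_i(a_i^-,b)\leq u_{i+1}-u_i$, and summing over $i$ proves admissibility.

Conversely, given such a pair, put
\begin{align}
 \lambda_i^+=\sum_{n=1}^{i-1}\min_bB_n(a_n^+,b),\qquad\lambda_i^-=\sum_{n=1}^{i-1}\max_bB_n(a_n^-,b)\qquad(1\leq i\leq L).
\end{align}
Then $\lambda_{i+1}^+\leq\lambda_i^++B_i(a_i^+,b)$ and $\lambda_{i+1}^-\geq\lambda_i^-+B_i(a_i^-,b)$, where admissibility is used for $i=L$.
Set $c_i(a_i^+)=\lambda_i^+-K$, $c_i(a_i^-)=\lambda_i^-+K$, and $c_i(a)=0$ for all other actions.
For large $K$, Eq.~(\ref{eq:band}) holds.

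The criterion shows that the problem is in NP.
For hardness we use the NP-complete partition problem \cite{Kar1972}: given positive integers $n_1,\dots,n_{L-1}$ with sum $2N$, decide whether some of them sum to $N$.
Let
\begin{align}
 B_i=\begin{pmatrix}n_i&-n_i\\0&0\end{pmatrix}\quad(i<L),\qquad B_L=\begin{pmatrix}N&N+1\\-N&-N-1\end{pmatrix}.
\end{align}
In an admissible pair of distinct pure actions, $a_L^+$ must be the first row.
Let $U$ be the set of $i<L$ for which $a_i^+$ is the first row.
Admissibility then reads $\sum_{i\in U}n_i\leq N$ and $\sum_{i<L,\,i\notin U}n_i\leq N$, which holds exactly when $U$ solves the partition problem.
\end{proof}

For a player with two actions, existence with memory $L$ is in contrast decided by the values of $2L$ matrix games, by Theorem~\ref{thm:period}(i).

\subsection{On the growth of the least memory}
We finally show that condition (c) cannot be omitted from Theorem~\ref{thm:main}, and that Theorem~\ref{thm:period}(i) fails for three actions.
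For $0\leq\epsilon\leq1$, consider the repeated game with
\begin{align}
 B_1=B^\epsilon:=\begin{pmatrix}1&-1&1&0\\-1&1&0&0\\1&-1&0&-1\end{pmatrix}
 +\epsilon\begin{pmatrix}1&1&1&1\\0&0&0&0\\-1&-1&-1&-1\end{pmatrix}.
 \label{eq:family}
\end{align}

\begin{theorem}
\label{thm:growth}
The game (\ref{eq:family}) has an autocratic strategy for every $\epsilon\in[0,1]$.
If $\epsilon=0$, then $m^*=\infty$.
If $\epsilon>0$, then
\begin{align}
 \log_2(1/\epsilon)-5<m^*<\log_2(1/\epsilon)+12 .
\end{align}
\end{theorem}

\begin{proof}
For $x^+=(\frac12,\frac12,0)$ and $x^-=(0,\frac12,\frac12)$, we have
\begin{align}
 g^+=\tfrac12(\epsilon,\epsilon,1+\epsilon,\epsilon),\qquad g^-=\tfrac12(\epsilon,\epsilon,\epsilon,1+\epsilon).
\end{align}
The pair is admissible, which proves the first statement.
For $\epsilon>0$, Lemma~\ref{lem:construction} applies with $\rho_\pm=1/2$, $\gamma=\epsilon/2$, $\beta\leq2$ and $k=\lceil\log_2(1/\epsilon)\rceil+4$.
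This gives the upper bound.

For the lower bounds, take a memory-$m$ autocratic strategy and a potential.
Every mixed action $x$ satisfies
\begin{align}
 B^0(x,1)&=-B^0(x,2)=1-2x(2),\nonumber\\
 B^0(x,3)&=x(1),\qquad B^0(x,4)=-x(3).
\end{align}
Lemma~\ref{lem:extreme} with $L=1$, averaged over $b=1,2$, gives $|\kappa|\leq\epsilon$.
For $h\in H$, put $d^\mu(h):=\mu(\phi_1^\mu-\phi(h))\geq0$.
Equation~(\ref{eq:potential}) implies
\begin{align}
 0\leq\sum_ax_h(a)\,d^\mu(h\cdot(a,b))\leq d^\mu(h)+\mu B^0(x_h,b)+2\epsilon .
 \label{eq:deficit}
\end{align}
By choosing $b$ and $\mu$ suitably, we obtain
\begin{align}
 |1-2x_h(2)|&\leq\min\{d^+(h),d^-(h)\}+2\epsilon,\nonumber\\
 x_h(3)&\leq d^+(h)+2\epsilon,\qquad x_h(1)\leq d^-(h)+2\epsilon .
 \label{eq:probabilities}
\end{align}
For $h,h'\in H$, let $\psi:=d^+(h)+d^-(h')+8\epsilon$.
If $h=h'$, adding the three probabilities gives $1\leq\psi+(1+\psi)/2$, that is, $\psi\geq1/3$.

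If $\psi<1$, Eq.~(\ref{eq:probabilities}) shows that $x_h(2)$ and $x_{h'}(2)$ are at least $(1-\psi)/2>0$.
Add Eq.~(\ref{eq:deficit}) for $(h,+)$ and for $(h',-)$, keep only the terms with $a=2$, and average over $b=1,2$.
The terms in $B^0$ vanish.
Hence, for some $b\in\{1,2\}$, the value $\psi'$ of the pair $h\cdot(2,b)$, $h'\cdot(2,b)$ satisfies
\begin{align}
 \frac{1-\psi}{2}\,(\psi'-8\epsilon)\leq\psi-4\epsilon,\qquad\text{and so}\qquad\psi'\leq\frac{2\psi}{1-\psi}.
 \label{eq:recursion}
\end{align}

Start from $h\in H_1^+$ and $h'\in H_1^-$, for which $\psi_0=8\epsilon$, and iterate this step.
After $m$ steps the windows coincide, so the values $\psi_0,\dots,\psi_m$ cannot all be smaller than $1/3$.
If $\epsilon=0$, they are all zero, and we conclude that $m^*=\infty$.
If $\epsilon>0$, Eq.~(\ref{eq:recursion}) gives $1+1/\psi'\geq(1+1/\psi)/2$.
If $2^m\leq1/(32\epsilon)$, induction then yields
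\begin{align}
 1+\frac1{\psi_n}\geq2^{-n}\left(1+\frac1{8\epsilon}\right)>4\qquad(0\leq n\leq m),
\end{align}
which is again a contradiction.
Hence $m>\log_2(1/\epsilon)-5$.
\end{proof}

In this family, the construction of Lemma~\ref{lem:construction} is therefore optimal up to an additive constant.

\section{Concluding remarks}
\label{sec:conclusion}
We have determined which linear payoff relations can be enforced with bounded recall in periodic games.
For the periodic prisoner's dilemma game, this answers the question on longer memory in Ref.~\cite{NakUed2026}, with fairness understood as in Definition~\ref{def:autocratic}.
Table~\ref{tbl:summary} compares the answer with earlier results.
Theorem~\ref{thm:period}(i) also covers equalizer, extortionate and generous relations in that game: each of them is enforceable with memory two exactly when Eq.~(\ref{eq:values}) holds.

\begin{table}[tb]
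\centering
\caption{Fair strategies in the periodic prisoner's dilemma game.}
\begin{tabular}{|l|l|l|}\hline
 Class of strategies & Existence condition & Source\\\hline
 Memory-one ZD & $I$, $J$ nested & Ref.~\cite{NakUed2026}\\
 Pure, unrestricted memory & $I\cap J\neq\emptyset$ & Ref.~\cite{Ued2026}\\\hline
 Memory zero & $I$, $J$ separated & Theorem~\ref{thm:PD}\\
 Memory one & $I$, $J$ separated or nested & Theorem~\ref{thm:PD}\\
 Memory $m\geq2$ & always & Theorem~\ref{thm:PD}\\\hline
\end{tabular}
\label{tbl:summary}
\end{table}

Theorem~\ref{thm:growth} separates two notions of memory.
For a player who can store her previous mixed action, looking further back gives no additional control in repeated games \cite{DimMcA2025}.
For a player who recalls only realized actions, the set of enforceable relations grows for infinitely many values of $m$, already in $3\times4$ games, and some enforceable relations are never reached.

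Our results concern exact enforcement without discounting, and the proofs use the fixed cyclic order of the states.
We have not treated random or action-dependent transitions.
In addition, Theorem~\ref{thm:main} decides whether $m^*$ is finite but does not give its value in every game.
Both questions are left for further work.

\appendix
\section{A game that is symmetric on average and has no fair memory-$m$ strategy}
\label{app:three}
Let $L=2$, $B_1=M$ and $B_2=-M^{\mathsf T}$, where
\begin{align}
 M=\begin{pmatrix}1&-1&3\\-1&1&-1\\-1&-1&1\end{pmatrix}.
\end{align}
For $y^+=(\frac12,\frac12,0)$ and $y^-=(0,\frac12,\frac12)$, direct calculation gives, for $i=1,2$,
\begin{align}
 B_i(y^+,\cdot)=(0,0,1),\qquad B_i(y^-,\cdot)=(-1,0,0).
\end{align}
In both states, every mixed action $x$ satisfies
\begin{align}
 B_i(x,1)+B_i(x,2)=-2x(3),\qquad B_i(x,2)+B_i(x,3)=2x(1).
\end{align}
If $B_i(x,\cdot)\geq0$, the first identity forces $x(3)=0$ and $B_i(x,1)=0$, so $x=y^+$.
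If $B_i(x,\cdot)\leq0$, the second forces $x(1)=0$ and $B_i(x,2)=0$, so $x=y^-$.
Hence $v_i^\pm=0$, and the only admissible pair is $x^\pm=(y^\pm,y^\pm)$.
It violates (a) and (b), and it violates (c) at $\bm b=(2,2)$.
By Theorem~\ref{thm:main}, no fair memory-$m$ strategy exists for any $m$, although a fair strategy with unrestricted memory does.

\end{document}
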